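# EQUAL-Fed: The Aggregation Capacity of RIS-Assisted Over-the-Air Federated Learning with Imperfect CSI

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning adds the clients' updates in the channel, which works only to the extent that their channel gains agree. When the clients have imperfect channel state information (CSI), a reconfigurable intelligent surface (RIS) controlled by the server can repair the mismatch. We determine how much it can repair, over all codes and all phase designs. Consider $m$ clients with power $P$ and an RIS with $N$ elements in fast Rayleigh fading. With $b$-bit phases and CSI of fixed quality, the capacity for delivering the sum is $\min\{\log P,(\log P+Nb)/m\}$, up to a gap logarithmic in $m$, $N$ and $\log P$. With an even number of continuous phases and estimation error variance $P^{-\gamma}$, $0<\gamma\le1$, the pre-log is exactly $\gamma+(1-\gamma)\min\{1,(N+2)/(2m)\}$. Both converses follow from one inequality, which bounds the savings of over-the-air computation by the negative entropy of the effective channel. For block fading of arbitrary length and $N<m$, we determine the worst-case pre-log within a factor of four.

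## I. Introduction

In federated learning (FL) [1], a parameter server (PS) repeatedly collects the sum of updates computed by $m$ clients. Over-the-air FL (OTA-FL) [2] lets the clients transmit together, so that the bandwidth need not grow with $m$. The clients must invert their channels for this to work. If they only have estimates, the PS receives a wrongly weighted sum, and more power does not correct it.

An RIS gives the PS its own means of changing the weights. Mao and Yener [3] jointly adapt RIS phases, transmit power and local training under estimated CSI. Their phase design serves one client per round, and their convergence bound contains a channel estimation term whose upper bound grows with $N$. In [4], an RIS is used to aggregate with no CSI at the clients. Other designs optimize the aggregation error with an RIS [5], with imperfect CSI [6], or with both [7]. These works analyze particular transceivers. They leave open the best accuracy that a given surface can support, and hence how large the surface must be.

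The information theory of computing sums begins with [8], [9]. Degrees of freedom with known channels are studied in [10] and recently in [11], and [10] raises the question of what happens without transmitter CSI. The closest converse technique is the aligned images method of Davoodi and Jafar [12], developed for broadcast channels. It requires the channel to have a bounded density given the transmitters' knowledge. An RIS can destroy this property, because the PS picks the phases after seeing the channel.

In this paper, we prove a converse that allows such control (Theorem 1). Decoding $m$ inputs of $B$ bits takes $mB$ bits of uplink. We show that computing only their sum saves, up to lower-order terms, at most as many bits as are known or controlled about the channel. We match this bound with a scheme called EQUAL-Fed (EQUalized And Layered aggregation for Federated learning). This gives the approximate capacity for discrete phases (Theorem 2), the optimal aggregation error (Corollary 1), and the exact pre-log for continuous phases (Theorem 3). A separate argument treats block fading (Theorem 4). In each case, keeping the bandwidth advantage of OTA-FL with CSI of fixed quality requires a surface that grows linearly with the number of clients.

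## II. System Model

### A. Federated Learning Model

There are $m\ge2$ clients, and the objective is $F=\sum_i\alpha_iF_i$. Client $i$ computes an update direction $\mathbf u_i$, and the PS forms an estimate $\hat{\mathbf u}$ of $\mathbf u=\sum_i\alpha_i\mathbf u_i$. If $F$ is $L$-smooth and $\eta\le1/L$, then
$$F(\mathbf w-\eta\hat{\mathbf u})\le F(\mathbf w)-\tfrac\eta2\|\nabla F(\mathbf w)\|^2+\eta\|\mathbf u-\nabla F(\mathbf w)\|^2+\eta\|\hat{\mathbf u}-\mathbf u\|^2. \tag{1}$$
The physical layer enters through the last term, which is our subject.

We first treat aggregation digitally. The clients hold independent uniform elements $W_1,\dots,W_m$ of a finite abelian group $\mathbb G$, and the PS wants $S=\sum_iW_i$. We write $B=\log|\mathbb G|$. Corollary 1 returns to real vectors and covers analog schemes.

### B. RIS-Assisted Communication Model

One aggregation uses $n$ slots. As in [3], the PS receives
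$$y_t=\sum_{i=1}^mh_t^ix_t^i+z_t,\qquad h_t^i=h_{UB,t}^i+(\mathbf h_{UR,t}^i)^H\boldsymbol\Theta_t\mathbf h_{RB,t}. \tag{2}$$
The noise is i.i.d. $\mathcal{CN}(0,1)$, and the link coefficients of a slot are independent $\mathcal{CN}(0,1)$. They are drawn independently in each slot (*fast fading*), except in Proposition 3 and Theorem 4, where they stay fixed for all $n$ slots (*block fading*).

Dropping $t$, we write the vector of the $m$ gains as
$$\mathbf h(\boldsymbol\theta)=\sum_{k=0}^N\theta_k\mathbf g_k,\qquad\theta_0=1,$$
where $\mathbf g_0$ is the direct channel and $\mathbf g_k$ is the cascaded channel through element $k$. The $\theta_k$ are either $2^b$-th roots of unity, $b\ge1$, or arbitrary points of the unit circle. However they are chosen, $\mathbb E|h_t^i|^2\le(N+1)^2$.

The clients know every link coefficient up to an independent additive $\mathcal{CN}(0,\tilde\sigma^2)$ error. Given the estimates, the links are independent Gaussians of variance $\varepsilon^2=\tilde\sigma^2/(1+\tilde\sigma^2)>0$. Let $U$ consist of all the estimates and any randomness used by the protocol.

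A protocol has three parts:

- Client $i$ sends an arbitrary function $\mathbf x^i(W_i,U)\in\mathbb C^n$ with $\mathbb E\|\mathbf x^i\|^2\le nP$, where $P\ge4$.
- The PS knows $U$ and the true links of all $n$ slots in advance. It selects the phases of every slot as an arbitrary function of these.
- The PS then estimates $S$ from the received signal and its channel knowledge.

The *aggregation capacity* $C$ is the supremum of the rates $B/n$ attainable with error probability tending to zero as $n\to\infty$.

Logarithms are binary. We write $H$ for entropy, $\mathcal H$ for differential entropy, $\circ$ for the entrywise product, and $[\cdot]$ for rounding to the nearest Gaussian integer. If $a\in\mathbb C$ and $s>0$ are functions of $Y$, the maximum entropy bound gives
$$\mathcal H(X\mid Y)\le2\,\mathbb E\log s+\log\big(\pi e\,\mathbb E|(X-a)/s|^2\big). \tag{3}$$
We also apply (3) to a Gaussian integer $Q$, using $H(Q\mid Y)=\mathcal H(Q+u\mid Y)$ with $u$ independent and uniform on the centered unit square.

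## III. Joint Communication and Aggregation Design

The design uses the RIS to equalize gains, and it splits the power between two layers. One layer carries a sum over all clients, at a power low enough to hide the remaining mismatch in the noise. The other uses the signal levels above it.

**Algorithm 1: EQUAL-Fed, one slot**

1. The PS selects phases that equalize the gains of all clients approximately, or those of a scheduled group exactly.
2. Every client sends a symbol of the lower layer.
3. The scheduled clients add a symbol of the upper layer.
4. The PS decodes the upper layer, subtracts it, and decodes the sum in the lower layer.

### A. Layered Transmission

A symbol in $\mathbb F_p^2$ is sent as a point of a centered $p\times p$ square grid. The complex sum of such points determines the sum of their labels. For amplitude at most $A$ and spacing $s\le A/2$, we take a prime $p\in[A/(2s),A/s]$.

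We use the standard linear coding argument of [8], [9]. Suppose that the clients send independent uniform symbols $u_i\in\mathbb F_p^k$ over a memoryless channel with output $O$. Then sums can be computed at any rate below $I(\sum_iu_i;O)$. To do so, the clients use a common random linear code and independent uniform dithers. The error probability is the same for all inputs.

We also need to turn sums over groups into sums over all clients. We use a Vandermonde construction of the kind used in gradient coding [13].

**Lemma 1.** *Let $\nu\le m\le p$. Then $m$ sums over groups of $\nu$ clients suffice to compute $\nu$ sums over all clients.*

*Proof.* Take the groups $I_t=\{t,\dots,t+\nu-1\}$ modulo $m$, and vectors $\mathbf m_1,\dots,\mathbf m_m\in\mathbb F_p^\nu$ of which any $\nu$ are independent. Client $i$ belongs to $\nu$ groups, so it can write its input vector as $\sum_{t:\,i\in I_t}\mathbf m_tu_{i,t}$. The sum of the inputs is $\sum_t\mathbf m_t\sum_{i\in I_t}u_{i,t}$. ∎

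### B. Phase Design with Discrete Phases

Write $\mathbf h(\boldsymbol\theta)=\mu(\boldsymbol\theta)\mathbf 1+\mathbf e(\boldsymbol\theta)$ with $\mathbf e(\boldsymbol\theta)\perp\mathbf 1$. The PS minimizes $\|\mathbf e(\boldsymbol\theta)\|$. We analyze this choice by the second moment method, as is done for random number partitioning and vector balancing [14], [15].

**Lemma 2.** *There is a constant $c_b$ such that, if $N\ge2$ and $N\ge c_bm\log N$, then with probability $1-O(m/N)$,*
$$\min_{\boldsymbol\theta}\|\mathbf e(\boldsymbol\theta)\|^2\le\rho:=6bN^3\,2^{-Nb/(m-1)}.$$

*Proof.* Condition on $\mathbf h_{RB}$. The $\mathbf g_k$ are then independent $\mathcal{CN}(0,a_k\mathbf I)$, where $a_0=1$ and $a_k=|h_{RB,k}|^2$. Put $a=\sum_ka_k$. By Chebyshev's inequality and a union bound, outside an event of probability $O(1/N)$ we have
$$N/2\le a\le3N,\qquad\sum_ka_k^2\le4N,\qquad\min_ka_k\ge N^{-2}.$$
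Assume these bounds. Let $\ell=m-1$ and define $s$ by $(1+1/s)^\ell=2^{Nb}/N$. For $c_b$ large, $s\le2N2^{-Nb/\ell}$. Set
$$X=\sum_{\boldsymbol\theta}\exp\big(-\|\mathbf e(\boldsymbol\theta)\|^2/(sa)\big),\qquad r(\boldsymbol\theta)=\frac1a\sum_ka_k\theta_k.$$
Each $\mathbf e(\boldsymbol\theta)/\sqrt a$ is a standard Gaussian in dimension $\ell$. The correlation between two of them is $r(\boldsymbol\theta\circ\bar{\boldsymbol\theta}')$. Gaussian integration therefore gives
$$\mathbb EX=N,\qquad\frac{\mathbb EX^2}{(\mathbb EX)^2}=2^{-Nb}\sum_{\boldsymbol\theta}\Big(1-\frac{|r(\boldsymbol\theta)|^2}{(1+s)^2}\Big)^{-\ell}.$$
For uniform $\boldsymbol\theta$, Hoeffding's inequality gives $\Pr(|r|\ge x)\le c'e^{-cNx^2}$ with absolute constants. Split the normalized sum into three parts.

- The term $\boldsymbol\theta=\mathbf 1$ contributes at most $2^{-Nb}(1+1/s)^\ell=1/N$.
- If some $\theta_k\ne1$, then $1-|r|^2\ge2a_k(1-\operatorname{Re}\theta_k)/a^2\ge4^{-b}N^{-4}$. Such terms with $|r|>1/2$ contribute at most $c'e^{-cN/4}(4^bN^4)^\ell$, which is at most $1/N$ for $c_b$ large.
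- Terms with $|r|\le1/2$ contribute at most $\mathbb E_{\boldsymbol\theta}\,e^{2\ell|r|^2}=1+O(\ell/N)$.

Thus $X\ge N/2\ge1$ with probability $1-O(m/N)$. In that case some term of $X$ is at least $2^{-Nb}$, so its configuration has $\|\mathbf e\|^2\le saNb\le\rho$. ∎

**Proposition 1.** *With $b$-bit phases, and without using the clients' estimates,*
$$C\ge R^*-O_b\big(\log(m(N+1))\big),\qquad R^*:=\min\Big\{\log P,\ \frac{\log P+Nb}m\Big\}.$$

*Proof.* Let $P_0=\min\{P/2,1/\rho\}$. If the hypothesis of Lemma 2 fails, or if $P_0<4$, then $R^*\le(\log P)/m+O_b(\log(m(N+1)))$, and time division suffices.

Otherwise, use a lower layer with amplitude $\sqrt{P_0}$ and unit spacing. In the upper layer, the clients take turns sending their own data with Gaussian codebooks of power $P/2$.

Given $\mathbf h_{RB}$, the processes $\mu(\cdot)$ and $\mathbf e(\cdot)$ are independent. At the selected configuration, $\mu$ is therefore still $\mathcal{CN}(0,a/m)$ given $\mathbf h_{RB}$ and $\mathbf e(\cdot)$. Since $a\ge1$, we get $\mathbb E\log|h^i|^2\ge-\log m-O(1)$. Treating the lower layer as noise, the upper layer supports the rate
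$$\mathbb E\log\frac{|h^i|^2P/2}{1+P_0\|\mathbf h\|^2}\ge\log(P/P_0)-O(\log(mN)).$$
This rate is shared by $m$ clients.

After subtracting the upper layer, the PS has $\mu\sum_ix^i+\sum_ie^ix^i+z$. When $\|\mathbf e\|^2\le\rho$, the last two terms have total variance at most $2$. By (3), the conditional entropy of the sum is then at most $\log(\pi e(1+2/|\mu|^2))$, whose expectation is $O(\log m)$. The other slots add at most $O(m/N)\log P_0=O(b)$ to this entropy, because $\log P_0\le Nb/(m-1)$.

The total rate is therefore $\log P_0+\frac1m\log(P/P_0)-O_b(\log(mN))$, which gives the claim. ∎

### C. Phase Design with Continuous Phases

Two continuous phases can enforce one complex equation, as in the dimension count for interference nulling [16].

**Proposition 2.** *Fix $m$, $N$ and $\gamma\in[0,1]$. Suppose that $\tilde\sigma^2\to0$ and $\tilde\sigma^2=P^{-\gamma+o(1)}$ as $P\to\infty$. With $\nu=\min\{m,1+\lfloor N/2\rfloor\}$,*
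$$\liminf_{P\to\infty}\frac C{\log P}\ge\gamma+(1-\gamma)\frac\nu m.$$

*Proof.* Client $i$ divides its signal by $\hat h^i$, the value of $h^i(\mathbf 1)$ computed from the estimated links. Its effective gain is $q^i=h^i(\boldsymbol\theta)/\hat h^i$.

Suppose that the scheduled group is $\{1,\dots,\nu\}$. Consider the map from the first $2\nu-2$ phase angles to $(h^i/h^1)_{i=2}^\nu$, with the other phases fixed. Its real Jacobian determinant at $\boldsymbol\theta=\mathbf 1$ is a rational function of the real and imaginary parts of the links.

This determinant is nonzero in the following case. Client 1 has only a direct path. Each other client in the group has two elements to itself, with cascaded coefficients $1$ and $\sqrt{-1}$. Hence the determinant is nonzero almost surely.

By the inverse function theorem, with probability tending to one the PS can make $q^1=\dots=q^\nu$. The required angles, and all the differences $q^i-1$, are $O(\tilde\sigma)$ in probability.

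Fix a small $\omega>0$ and use these grids:

| Layer | Senders | Amplitude | Spacing |
|---|---|---|---|
| Upper (omitted if $\gamma=1$) | scheduled group | $P^{1/2-\omega}$ | $P^{\gamma/2+\omega}$ |
| Lower (omitted if $\gamma=0$) | all clients | $P^{\gamma/2-\omega}$ | $P^{\omega}$ |

A client stays silent if division by $\hat h^i$ would take its power above $P$. This has vanishing probability.

The lower layer and the noise are negligible relative to the upper spacing, so the PS recovers the group sum and subtracts it. The remaining mismatch and the noise are negligible relative to the lower spacing, so it recovers the full sum too. Both steps succeed with probability tending to one.

Up to $O(1)$ bits, the layers carry $(1-\gamma-4\omega)\log P$ and $(\gamma-4\omega)\log P$ bits per slot. Apply Lemma 1 to the upper layer. Then apply linear coding to each layer, bounding its mutual information by Fano's inequality. Finally let $\omega\to0$. ∎

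**Proposition 3.** *In block fading with $N<m$, the PS can obtain $N+1$ sums of $(1-o(1))\log P$ bits each in $2m$ slots. The clients need no CSI, and the error probability tends to zero uniformly over their inputs for almost every channel.*

*Proof.* For any group $I$ of $N+1$ clients, almost surely there are $c_0,\dots,c_N$ with $\sum_kc_kg_k^i=1$ for all $i\in I$. As in [17], write $c_k=\lambda(\theta_k'+\theta_k'')$ with $\lambda=\max_k|c_k|$ and $|\theta_k'|=|\theta_k''|=1$.

The group repeats its symbols in two slots, under the configurations $\boldsymbol\theta'/\theta_0'$ and $\boldsymbol\theta''/\theta_0''$. Then $\lambda(\theta_0'y_1+\theta_0''y_2)$ is the group sum plus noise that does not depend on $P$ or on the inputs. Use amplitude $\sqrt P$, spacing $\log P$, and Lemma 1. ∎

## IV. Capacity Analysis

We first prove the inequality behind the fast fading converses. It makes no assumption about how the effective channel is produced. Write $\mathbf h^i=(h_1^i,\dots,h_n^i)$ and $\mathbf H=(\mathbf h^1,\dots,\mathbf h^m)$.

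**Assumption 1.** The pair $(\mathbf H,U)$ is independent of the inputs and the noise, and $\mathbb E|h_t^i|^2\le1$ for all $i,t$.

The model (2) satisfies this after dividing the gains by $N+1$ and replacing $P$ by $(N+1)^2P$.

**Theorem 1 (Control–Computation Inequality).** *Under Assumption 1, let $\Phi=H(S\mid\mathbf y,\mathbf H,U)$. For all encoders,*
$$B\le\Phi+n\log\big((m+1)^2P\big), \tag{4}$$
$$mB\le n\log P-\mathcal H(\mathbf h^2,\dots,\mathbf h^m\mid\mathbf h^1,U)+2m\Phi+mn(\log\log P+c), \tag{5}$$
*where $c$ is an absolute constant.*

The idea is as follows. If $W_j$ cannot be decoded, there is a second plausible value $W_j'$. Exchanging the two shifts the signal attributed to the earlier clients. Because the sum is decodable, this one shift reveals both $W_j'$ and the channel $\mathbf h^j$. Their entropies must therefore share one budget.

*Proof.* Let $W=(W_1,\dots,W_m)$. Applying (3) to each $y_t$ with $s^2=1+\sum_i|h_t^i|^2$, and then Jensen's inequality, gives
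$$I(W;\mathbf y\mid\mathbf H,U)\le n\log\big((m+1)^2P\big).$$
This proves (4). It also gives
$$mB\le n\log\big((m+1)^2P\big)+\sum_{j=1}^me_j,\qquad e_j:=H(W_j\mid\mathbf y,\mathbf H,U,W_{>j}). \tag{6}$$
Clearly $e_1\le\Phi$. We may assume that the differential entropy in (5) is finite. Fix $j\ge2$.

*Step 1: Remove the later clients.* Define
$$A=(U,\mathbf h^1,\dots,\mathbf h^{j-1}),\qquad T=\sum_{i<j}W_i,$$
$$\mathbf v=\sum_{i<j}\mathbf h^i\circ\mathbf x^i+\mathbf z,\qquad\mathbf y^{(j)}=\mathbf v+\mathbf h^j\circ\mathbf x^j.$$
A PS that knows some inputs can subtract their signals, after which those inputs and their channels are irrelevant. Consequently
$$e_j=H(W_j\mid\mathbf y^{(j)},\mathbf h^j,A),\qquad H(T+W_j\mid\mathbf y^{(j)},\mathbf h^j,A)\le\Phi,\qquad H(T\mid\mathbf v,A)\le\Phi. \tag{7}$$
Rounding $\mathbf v$ loses little. Since $\mathcal H(\mathbf v\mid[\mathbf v],A)\le0$, (3) gives
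$$I(W_{<j};\mathbf v\mid[\mathbf v],A)\le H([\mathbf v]\mid W_{<j},A)-\mathcal H(\mathbf z)\le n\log6.$$
Hence
$$H(T\mid[\mathbf v],A)\le\Phi+n\log6. \tag{8}$$

*Step 2: Resample one input.* Let $E=(\mathbf y^{(j)},\mathbf h^j,A,T+W_j)$. Draw $W_j'$ from the law of $W_j$ given $E$, conditionally independently of everything else. This is the copy construction of [18]. Put
$$\boldsymbol\delta=\mathbf x^j(W_j,U)-\mathbf x^j(W_j',U),\qquad T'=T+W_j-W_j',\qquad\mathbf v'=\mathbf v+\mathbf h^j\circ\boldsymbol\delta.$$
The triple $(T',\mathbf v',A)$ is the same function of $(W_j',E)$ as $(T,\mathbf v,A)$ is of $(W_j,E)$. The two triples thus have the same law.

Let $V=(W_j,T,\mathbf v,A)$. Given $A$, the channel $\mathbf h^j$ is independent of $V$. Also, $(V,\mathbf h^j)$ determines $E$, so by (7),
$$H(W_j'\mid V,\mathbf h^j)=H(W_j\mid E)\ge e_j-\Phi.$$
Define $r_t=\lceil\log(1+|\delta_t|)\rceil$ and the discrete variable $K=(\mathbf r,[\mathbf v'],W_j')$. Expanding $I(\mathbf h^j;K\mid V)$ in two ways gives
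$$\mathcal H(\mathbf h^j\mid A)+e_j-\Phi\le H(K\mid V)+\mathcal H(\mathbf h^j\mid V,K). \tag{9}$$

*Step 3: Bound the right side of (9).* There are four contributions.

(a) A nonnegative integer variable of mean $x$ has entropy at most $\log(e(1+x))$. Since $\mathbb E\|\boldsymbol\delta\|^2\le4nP$, Jensen's inequality gives
$$H(\mathbf r)\le n\log\big(e(2+\log(1+2\sqrt P))\big).$$

(b) For $u$ in the centered unit square, $|[v_t']+u-v_t|\le2^{r_t}(|h_t^j|+\sqrt2)$. By (3),
$$H([\mathbf v']\mid\mathbf r,V)\le2\sum_t\mathbb Er_t+n\log(6\pi e).$$

(c) Given $V$, the variables $W_j'$ and $T'$ determine each other. By (8) and the equality in law from Step 2,
$$H(W_j'\mid[\mathbf v'],V)\le H(T'\mid[\mathbf v'],A)\le\Phi+n\log6.$$

(d) The pair $(V,K)$ determines $\boldsymbol\delta$. If $|\delta_t|\ge1$, then $2^{r_t}\le4|\delta_t|$, so $([v_t']-v_t)/\delta_t$ is within $2\sqrt2\cdot2^{-r_t}$ of $h_t^j$. If $|\delta_t|<1$, then $2^{r_t}\le2$, and we estimate $h_t^j$ by zero. In either case the squared error times $4^{r_t}$ is at most $8+4|h_t^j|^2$. By (3),
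$$\mathcal H(\mathbf h^j\mid V,K)\le-2\sum_t\mathbb Er_t+n\log(12\pi e).$$

The sums over $t$ in (b) and (d) cancel. Therefore
$$e_j\le-\mathcal H(\mathbf h^j\mid\mathbf h^1,\dots,\mathbf h^{j-1},U)+2\Phi+n(\log\log P+O(1)).$$
Sum over $j\ge2$, apply the chain rule, and substitute into (6). ∎

We now apply Theorem 1 to discrete phases. Put
$$\Gamma=\log\big(m(N+1)/\varepsilon\big)+\log\log P.$$

**Theorem 2 (Capacity with Discrete Phases).** *For all $m\ge2$, $N\ge0$, $P\ge4$ and $\tilde\sigma>0$,*
$$\Big|\,C-\min\Big\{\log P,\ \frac{\log P+Nb}m\Big\}\Big|\le c_b'\,\Gamma,$$
*where $c_b'$ depends only on $b$.*

*Proof.* The lower bound is Proposition 1.

For the upper bound, let $\Theta$ be the whole sequence of configurations. Let $\mathcal L$ contain all links except the direct links of clients $2,\dots,m$. Given $(\mathcal L,U)$, those direct links have joint density at most $(\pi\varepsilon^2)^{-(m-1)n}$.

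For each fixed value of $\Theta$, the array $(\mathbf h^2,\dots,\mathbf h^m)$ is a translate of those direct links. The same bound thus holds for the joint density of $(\Theta,\mathbf h^2,\dots,\mathbf h^m)$, with counting measure on $\Theta$. Since $H(\Theta)\le nNb$ and $(\Theta,\mathcal L)$ determines $\mathbf h^1$,
$$\mathcal H(\mathbf h^2,\dots,\mathbf h^m\mid\mathbf h^1,U)\ge\mathcal H(\mathbf h^2,\dots,\mathbf h^m\mid\Theta,\mathcal L,U)\ge(m-1)n\log(\pi\varepsilon^2)-nNb.$$
Normalizing the gains lowers this entropy by $2(m-1)n\log(N+1)$. Now (4) and (5) give
$$B\le nR^*+2\Phi+O(n\Gamma). \tag{10}$$
Fano's inequality gives $\Phi\le1+B\Pr(\hat S\ne S)$, which completes the proof. ∎

Up to the gap, each bit of RIS control adds $1/m$ bit of aggregation rate. This continues until $Nb$ reaches $(m-1)\log P$, where the ideal rate $\log P$ is attained.

The proof also covers additional CSI feedback. If the PS broadcasts $k$ bits per slot about the links before the uplink begins, then (10) holds with $Nb+k$ in place of $Nb$.

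We next return to the last term of (1). Let each client hold a vector in $[0,1]^{2n}$, so that $n$ slots is the bandwidth of uncoded OTA-FL. Let $D^*$ be the limit inferior, as $n\to\infty$, of the optimal worst-case mean squared error per coordinate of the sum.

**Corollary 1 (Optimal Aggregation Error).** *Up to a factor $2^{O_b(\Gamma)}$,*
$$D^*=\max\big\{P^{-1},\ (2^{Nb}P)^{-1/m}\big\}.$$

*Proof.* Take any scheme with error $D\le1$, and put $M=\lfloor D^{-1/2}\rfloor$. Give it the inputs $W_i/M$, with $W_i$ uniform on $\{0,\dots,M-1\}^{2n}$. It then estimates the integer sum with mean squared error at most one per coordinate. By (3), $\Phi=O(n)$ for $\mathbb G=\mathbb Z_M^{2n}$. Since $B\ge n(\log(1/D)-2)$, (10) gives $\log(1/D)\le R^*+O(\Gamma)$. This is trivial if $D>1$.

For the other direction, quantize the coordinates and concatenate them into one integer, with $\lceil\log m\rceil$ guard bits each. Cut this integer into digits and use the scheme of Proposition 1. In the lower layer, use digits smaller than $p/m$, so that their sums do not wrap around. The guard bits, the restriction on digits and the accumulation of quantization errors each cost $O(\log m)$ bits per slot. After clipping the estimate to $[0,m]$, decoding errors make a vanishing contribution. ∎

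The bound on the estimation term in [3] grows with $N$. In contrast, up to the stated factor, the optimal error decays as $2^{-Nb/m}$ until it reaches the noise level. No analog or digital scheme makes it decay faster.

**Theorem 3 (Exact Pre-Log with Continuous Phases).** *Under the hypotheses of Proposition 2, and for even $N$,*
$$\lim_{P\to\infty}\frac C{\log P}=\gamma+(1-\gamma)\min\Big\{1,\frac{N+2}{2m}\Big\}.$$
*The upper bound also holds for odd $N$, and for fixed $\tilde\sigma$ with $\gamma=0$.*

We use the following covering bound [19, Ch. 5]. Let $\mathcal A\subset\mathbb R^k$ be semialgebraic of dimension at most $N$. Its intersection with any ball of radius $r$ can be covered by $c(1+r/\kappa)^N$ balls of radius $\kappa$. Here $c$ depends only on $k$ and on the number and degrees of the defining polynomials. For $N\le k$, it follows that
$$\operatorname{vol}\{\mathbf w:\|\mathbf w\|\le r,\ \operatorname{dist}(\mathbf w,\mathcal A)\le\kappa\}\le c'r^N\kappa^{k-N}. \tag{11}$$
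Affine images of the $N$-torus form a semialgebraic family, so one constant serves for all of them.

*Proof.* Proposition 2 is the lower bound, and (4) is the upper bound when $N\ge2m-2$. Suppose $N<2m-2$. Constants below depend only on $m$ and $N$.

*Step 1: Smooth the channel.* Let $\mathbf h_t\in\mathbb C^m$ be the gain vector of slot $t$. Define
$$\tilde{\mathbf h}_t=\xi_t\frac{\mathbf h_t}{\|\mathbf h_t\|}+P^{-1/2}\boldsymbol\zeta_t,$$
using any fixed unit vector if $\mathbf h_t=0$. Here $\xi_t$ is uniform on the annulus $1/4\le|\xi|\le1/2$, and $\boldsymbol\zeta_t$ is uniform on the unit ball. These variables are independent of each other and of everything else. Since $\|\tilde{\mathbf h}_t\|\le1$, Assumption 1 holds.

Let $\tilde{\mathbf y}$ be the output of this channel for the same inputs and fresh noise. With $\lambda_t=\|\mathbf h_t\|/\xi_t$,
$$y_t-\lambda_t\tilde y_t=z_t-\lambda_t\tilde z_t-\lambda_tP^{-1/2}\sum_i\zeta_t^ix_t^i.$$
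Apply (3) with $s=1+4\|\mathbf h_t\|$. Given $\tilde{\mathbf y}$, $U$ and all channel variables, $\mathbf y$ carries only $O(n)$ bits about $W$. Hence
$$H(S\mid\tilde{\mathbf y},\tilde{\mathbf H},U)\le\Phi+O(n).$$

*Step 2: Bound the density.* Given $\mathbf h_t$, the density of $\tilde{\mathbf h}_t$ at a point $\mathbf a\ne0$ is at most $cP^{m-1}$. It vanishes unless
$$\operatorname{dist}(\mathbf h_t,\mathbb C\mathbf a)\le4P^{-1/2}\|\mathbf h_t\|. \tag{12}$$

Condition on $U$ and the RIS links. Then $\mathbf g_0=\bar{\mathbf g}_0+\varepsilon\mathbf w$, with $\bar{\mathbf g}_0$ fixed and $\mathbf w\sim\mathcal{CN}(0,\mathbf I)$. Put $M_t=1+\|\bar{\mathbf g}_0\|+\sum_{k\ge1}\|\mathbf g_k\|$.

Suppose that $r-1\le\|\mathbf w\|<r$ for an integer $r\ge1$, and that (12) holds for some $\boldsymbol\theta$. Then the projection of $\mathbf w$ onto $\mathbf a^\perp\cong\mathbb R^{2m-2}$ lies within $8M_tr/(\varepsilon\sqrt P)$ of a fixed affine image of the $N$-torus. On this shell the density of $\mathbf w$ is at most $e^{-(r-1)^2}$. Applying (11) and summing over $r$ gives
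$$\Pr\big(\text{(12) holds for some }\boldsymbol\theta\big)\le c\Big(\frac{M_t}{\varepsilon\sqrt P}\Big)^{2m-2-N}.$$

These events do not involve the PS's choice, and they are conditionally independent across slots. For every phase design, the conditional density of $\tilde{\mathbf H}$ is therefore at most
$$\prod_tc\,M_t^{2m}P^{N/2}\varepsilon^{-(2m-2-N)}.$$

*Step 3: Apply Theorem 1.* We have $\mathbb E\log M_t=O(1)$ and $\mathcal H(\tilde{\mathbf h}^1\mid U)\le n\log\pi$. Thus
$$-\mathcal H(\tilde{\mathbf h}^2,\dots,\tilde{\mathbf h}^m\mid\tilde{\mathbf h}^1,U)\le n\Big[\frac N2\log P+\Big(m-1-\frac N2\Big)\log\frac1{\varepsilon^2}+O(1)\Big].$$
Substitute this into (5) and use Fano's inequality. Since $\varepsilon^2=P^{-\gamma+o(1)}$,
$$mC\le\Big[1+\frac N2+\Big(m-1-\frac N2\Big)\gamma+o(1)\Big]\log P.$$
This is the claimed bound. ∎

In particular, for every $\gamma<1$, the ideal pre-log of one is attained if and only if $N\ge2m-2$.

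Finally, we consider block fading, the fading model of [3]. Here (5) gives no useful bound, and we use a worst-case criterion. Fix $\tilde\sigma>0$ and allow continuous phases. Consider deterministic protocols with $|\mathbb G|$ odd and $\|\mathbf x^i\|^2\le nP$ for every input.

Call a realization of the links and estimates *good* if every input tuple is decoded correctly with probability at least $1/2$ over the noise. Let $\kappa_{\rm blk}$ be the supremum of $\liminf B/(n\log P)$ over families of protocols for which the probability of a good realization tends to one as $P\to\infty$. The block length $n$ may depend on $P$ in any way.

**Theorem 4 (Block Fading).** *For $N<m$,*
$$\frac{N+1}{2m}\le\kappa_{\rm blk}\le\frac{2(N+1)}{m+1}.$$

We use Ruzsa's form of Plünnecke's inequality [20]. If $\mathcal V,\mathcal A^+,\mathcal A^-$ are finite nonempty subsets of an abelian group and $|\mathcal V+\mathcal A^\pm|=\beta_\pm|\mathcal V|$, then some nonempty $\mathcal X\subseteq\mathcal V$ satisfies $|\mathcal X+\mathcal A^++\mathcal A^-|\le\beta_+\beta_-|\mathcal X|$. Sumset inequalities were earlier applied to interference channels in [21].

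*Proof.* The lower bound is Proposition 3.

For the upper bound, flip the signs of all links of some set of clients, keeping the estimates unchanged. The resulting law is absolutely continuous with respect to the original one, and neither depends on $P$. For large $P$, we can therefore fix a realization, with links bounded independently of $P$, for which all $2^m$ sign patterns are good.

Let $\psi_i(w)$ be the array $(g_k^ix_t^i(w))_{k,t}\in\mathbb C^{(N+1)n}$, with real and imaginary parts rounded to integers. For signs $s_1,\dots,s_m$, define
$$\mathcal A_i^\pm=\{(\pm\psi_i(w),w):w\in\mathbb G\},\qquad\mathcal V_j=\mathcal A_1^{s_1}+\dots+\mathcal A_j^{s_j}.$$

We claim that at most $\Lambda=4\exp(4m^2(N+1)^2n)$ elements of $\mathcal V_j$ share a first coordinate. To see this, fix the remaining signs and inputs. Such elements come from input tuples with distinct sums. Their noiseless received vectors lie within squared distance $\Delta=2m^2(N+1)^2n$ of one point $\mathbf y_0$.

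By Cauchy–Schwarz, each of their decoding regions has probability at least $\frac14e^{-2\Delta}$ under $\mathcal{CN}(\mathbf y_0,\mathbf I)$. The regions are disjoint, which proves the claim.

Since $|\mathbb G|$ is odd, $\mathcal A_j^++\mathcal A_j^-\supseteq\{0\}\times\mathbb G$. By the claim, every $\mathcal X\subseteq\mathcal V_{j-1}$ satisfies
$$|\mathcal X+\mathcal A_j^++\mathcal A_j^-|\ge|\mathcal X|\,|\mathbb G|/\Lambda.$$
Ruzsa's inequality then lets us choose $s_j$ so that $|\mathcal V_j|\ge(|\mathbb G|/\Lambda)^{1/2}|\mathcal V_{j-1}|$. Starting from $|\mathcal V_1|=|\mathbb G|$, we obtain
$$\log|\mathcal V_m|\ge\tfrac{m+1}2B-O(n).$$

On the other hand, the first coordinates of $\mathcal V_m$ are lattice points in a ball of radius $O(\sqrt{nP})$ in $\mathbb C^{(N+1)n}$. Counting them and using the claim gives $\log|\mathcal V_m|\le(N+1)n\log P+O(n)$. Comparing the two bounds completes the proof. ∎

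## V. Numerical Illustration

We evaluate Theorem 3 at the system size used in [3], namely $m=10$ and $N=16$. The optimal pre-log is $0.9$ for $\gamma=0$ and $0.95$ for $\gamma=1/2$. Without an RIS, these values are $0.1$ and $0.55$. Two more elements raise both to one.

With $m=100$ clients, the same surface gives only $0.09$ for $\gamma=0$, and $198$ elements are needed for a pre-log of one. These values are high-SNR limits, not simulation results.

## VI. Conclusion

We have determined how far an RIS can compensate for imperfect CSI in over-the-air aggregation. In fast fading, each bit of phase control is worth $1/m$ bit of the sum, up to a logarithmic gap. Each pair of continuous phases removes the CSI penalty of one client. The converses hold for arbitrary nonlinear codes and phase designs.

Several questions remain. The discrete phase design uses exhaustive search, and the constants in Theorem 2 have not been optimized. The block fading result has a gap of a factor of four. It also relies on a worst-case input guarantee and on vanishing outage. Finally, the lower bounds concern one aggregation without interaction. They do not bound the iteration count of learning algorithms that average aggregation errors over many rounds.
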